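# Efficient Online Crowd-sourcing Mechanisms Cannot Keep Up with the Offline Greedy Auction, Unless NP Has Small Circuits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much of the platform utility of an efficient offline crowd-sourcing auction can be earned by an efficient online mechanism. Each of $n$ users offers one subset of $m$ tasks, task values are additive, and users arrive in uniformly random order. The benchmark is the greedy auction M-Sensing or its refinement SMART, both of which run in polynomial time. Unless $\mathrm{NP}\subseteq\mathrm{P/poly}$, no polynomial-time, individually rational online mechanism has competitive ratio $n^{-1+\epsilon}$ or $m^{-1/2+\epsilon}$, for any $\epsilon>0$. This holds even if the mechanism is not truthful and knows all task sets in advance. Both exponents are optimal, since a randomized truthful posted-price mechanism has ratio $\Omega(1/\min\{n,\sqrt m\})$. Under the same complexity assumption, we also rule out the ratio $n^{-1/2+\epsilon}$ for users drawn independently from one unknown distribution.

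## I. Introduction

A crowd-sourcing platform buys sensing work from smart-phone users through a reverse auction. Every user names a set of tasks and a price, and the platform earns the value of the completed tasks minus its payments. An *offline* mechanism sees all users before choosing. An *online* mechanism must hire or reject each user on arrival.

Yang, Xue, Fang and Tang [2] introduced the offline greedy auction M-Sensing. Subramanian, Kanth and Vaze [1] refined it into SMART and proposed an online counterpart, ONLINE-SMART. Their competitive ratio compares the online utility with the utility of SMART on the same users. They estimated this ratio by simulation and left its analysis open. We ask how large it can be made by *any* efficient online mechanism.

Prior work does not settle this question. The online guarantees of [3], [4] bound the welfare by expressions such as half the value of an optimal set minus its full cost. These are vacuous when profit margins are thin. Approximating the exact optimum is NP-hard [5], [6], but that says nothing about a benchmark that is itself computed in polynomial time.

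Information-theoretic bounds do not settle it either. For a known downward-closed constraint and random order, the loss with unlimited computation is only $\Theta(\log n)$ [7], [8]. Marinkovic, Soto and Verdugo [9] prove a loss of nearly $\sqrt m$, but against the exact optimum, and with bidders who accept exponentially many alternative bundles.

Closest in spirit are the results of Korman [10] for set cover and of Kapralov, Post and Vondrák [11] for submodular welfare. They combine computational hardness with online uncertainty, and separate efficient online from efficient offline algorithms by a logarithmic and a constant factor, respectively. Both use an adversarial order.

In this paper, we show that matching the greedy auction online, instance by instance, costs a nearly linear factor even in random order. Assuming $\mathrm{NP}\not\subseteq\mathrm{P/poly}$, every polynomial-time, individually rational online mechanism has ratio below $n^{-1+\epsilon}$ on infinitely many instances with $m\le n^2$ (Theorem 1). The task sets may be announced in advance. A mechanism with unlimited time then has ratio at least $1/2$ on the same instances, so the loss is computational. For additive task values, we give a truthful mechanism with ratio $\Omega(1/\min\{n,\sqrt m\})$, which matches both exponents (Theorem 2). Under the same complexity assumption, we also rule out the ratio $n^{-1/2+\epsilon}$ for i.i.d. users from an unknown distribution (Theorem 3).

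Our starting point is that greedy selection can evaluate a Boolean circuit, as in Cook's P-completeness result for the lexicographically first maximal clique [12]. We secret-share [13] a large independent set of a hard graph among the bids. The offline auction reconstructs it and hires accordingly. An online mechanism learns it only after almost everybody has left.

This idea alone does not give the right exponent. The auction hires the most profitable users first, so the users who form the circuit are themselves worth hiring, and an online mechanism could simply collect them. We therefore hide the circuit inside a power of a second hard graph, whose solution is reconstructed by a smaller circuit, and so on.

Graph powers are a standard tool [14]. To keep each graph hard after the earlier solutions are revealed, we use a counting argument in the style of Krajíček, Pudlák and Takeuti [15]. Our mechanism adapts the single-item rule of [16] and the uniform item prices of [17] to overlapping task sets.

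## II. System Model

We use the model of [1] with additive task values. There are $m$ tasks, where task $t$ has value $\chi_t\ge0$, and a set $U$ of $n\ge2$ users. User $i$ has a *profile* consisting of a task set $\tau_i$ and a bid $b_i\ge0$. We write $S+i$ and $S-i$ for $S\cup\{i\}$ and $S\setminus\{i\}$.

| Notation | Description |
|---|---|
| $v(S)$ | Total value of the tasks in $\bigcup_{i\in S}\tau_i$ |
| $v_i$ | Value $v(\{i\})$ of user $i$ |
| $v_i(S)$ | Marginal value $v(S+i)-v(S)$ |
| $s_i$ | Surplus $v_i-b_i$, assumed positive as in [1] |
| $w(S)$ | Welfare $v(S)-\sum_{i\in S}b_i$ |
| $T,\ p_i$ | Set of winners, payment to winner $i$ |
| $u$ | Platform utility $v(T)-\sum_{i\in T}p_i$ |

Losers are paid nothing. A mechanism may be randomized, and four properties are desired of it.

- *Computational efficiency:* it runs in polynomial time.
- *Individual rationality:* $p_i\ge b_i$ for every winner. This implies $u\le w(T)$.
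- *Profitability:* $u\ge0$.
- *Truthfulness:* bidding the true cost is a dominant strategy.

An online mechanism knows $n$ and the task values. Except in Section V, the users arrive in uniformly random order. We write $u_{\rm off}$ for the utility of M-Sensing or of SMART. Every result holds for either choice.

**Problem 1.** Find the largest competitive ratio $\alpha(n,m)$ for which some online mechanism with the four properties has $\mathbb E[u]\ge\alpha(n,m)\,u_{\rm off}$ on every instance.

## III. Offline Case

### A. The Benchmark Mechanisms

Both benchmarks begin with *screening*. Starting from $S=\emptyset$, they repeatedly add a user with the largest margin $v_i(S)-b_i$, as long as that margin is positive. For a screened user $i$, let $\beta_i\ge b_i$ be the supremum of the bids with which it would be screened. M-Sensing hires $S$ and pays each user $\beta_i$.

To restate SMART, define for $i\in T$
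$$\sigma(i,T)=v_i(T-i)-b_i,\qquad \mu(i,T)=\max\Big\{0,\ \max_{j\notin T}\big(v_j(T-i)-b_j\big)\Big\}.$$

| | **SMART [1]** |
|---|---|
| 1 | Compute the screened set $S$ and set $T\leftarrow S$ |
| 2 | **for** each $i\in S$, in the order of screening: |
| 3 | &emsp;**if** $\sigma(i,T)>0$ and $\sigma(i,T)\ge\mu(i,T)$, keep $i$ and set $p_i\leftarrow\min\{\beta_i,\ v_i(T-i)-\mu(i,T)\}$ |
| 4 | &emsp;**else if** $\mu(i,T)>0$, replace $i$ by a user $j$ attaining $\mu(i,T)$, then set $p_j\leftarrow v_j(T-j)-\mu(j,T)$ |
| 5 | &emsp;**else** remove $i$ |
| 6 | **for** each $i\in T$: **if** $v_i(T-i)\le p_i$, remove $i$ |

Both mechanisms are individually rational. In line 4 this holds because $\mu(j,T)$ after the swap is at most $\mu(i,T)$ before it. We do not rely on the truthfulness of either benchmark.

Our hard instances are *packing instances*. In these, every task has value 1, every user has the same number $D\ge1$ of tasks, and every surplus lies in $[1/2,1]$. Two users *conflict* if their task sets meet, and are *twins* if their profiles are identical. A *packing* is a set of users with no conflicts.

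In a packing instance, the margin of user $i$ is $s_i$ if it conflicts with no member of $S$, and at most $s_i-1\le0$ otherwise. Screening therefore scans the users in decreasing order of surplus. It takes each user unless that user is *blocked* by a conflict with one already taken.

We describe such an instance by $D$ *slots*, a set of *joined* pairs of slots, and a scan order. Each joined pair shares one new task. Each slot is then filled up to $D$ tasks with tasks of its own, so $m\le D^2$. If the scan order has $R$ places, the slot in place $j$ gets surplus $1-j/(2R)$. Every slot thus specifies a profile, and users of different slots conflict exactly when their slots are joined.

### B. Walk Through Example

A slot is screened exactly when none of the earlier slots joined to it is screened. It therefore acts as a NOR gate.

A bid can supply an input bit. Join a *share* slot to a *reader* slot. For the bit 0, place the share just before the reader in the scan order. For the bit 1, place it just after. The reader is screened exactly when the bit is 1, and only the share's bid depends on the bit.

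Take two such readers $x,y$, followed by
$$g_1=\mathrm{NOR}(x),\quad g_2=\mathrm{NOR}(y),\quad g_3=\mathrm{NOR}(g_1,g_2),\quad g_4=\mathrm{NOR}(x,y),\quad g_5=\mathrm{NOR}(g_3,g_4).$$

| Bits | Screened readers and gates |
|---|---|
| 0, 0 | $g_1,g_2,g_4$ |
| 1, 0 | $x,g_2,g_5$ |
| 0, 1 | $y,g_1,g_5$ |
| 1, 1 | $x,y,g_3$ |

So $g_5$ computes the parity of the two bits. The parity of $k\ge2$ bits takes fewer than $5k$ gates.

### C. Properties of the Benchmarks

Let user 1 be the first user screened, and let user 2 have the largest surplus among the rest. Put $W=\max_{A\subseteq U-1}w(A)$. Then $s_2\le W\le ns_2$.

**Lemma 1.** *On every instance, $u_{\rm off}\le3W$.*

**Proof.** If user 1 does not win, individual rationality gives $u_{\rm off}\le W$. Otherwise,
$$u_{\rm off}\le w(T-1)+v_1(T-1)-p_1\le W+v_1-p_1,$$
so it suffices to show that $p_1\ge v_1-2W$. User 1 is screened with any bid below $v_1-s_2$. Hence $\beta_1\ge v_1-W$, which settles M-Sensing.

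SMART examines user 1 first, when $T=S$. Every screening step raises the welfare, so $w(S)\ge s_1$. Therefore
$$\sigma(1,S)=w(S)-w(S-1)\ge s_1-W,$$
that is, $v_1(S-1)\ge v_1-W$. Also $\mu(1,S)\le s_2\le W$. If user 1 is kept, line 3 gives $p_1\ge v_1-2W$. If it is not kept, then $\sigma(1,S)\le\mu(1,S)$, so $s_1\le2W$. Should it return later as a replacement, it is paid at least $b_1\ge v_1-2W$. ∎

**Lemma 2.** *On a packing instance, $u_{\rm off}$ is at least half the number of screened users that have a twin.*

**Proof.** Since $S$ is a packing, $v(S)=D|S|$. We show that every screened user is paid at most $D$, and that one with a twin is paid at most $b_i\le D-1/2$.

For M-Sensing, clearly $\beta_i\le D$. If a user with a twin raises its bid, it cannot be screened before the twin, and it has no marginal value after the twin. So $\beta_i=b_i$.

For SMART, consider $i\in S$ while $T=S$. Then $\sigma(i,S)=s_i$. Any $j\notin S$ with a positive margin against $S-i$ was blocked by $i$ alone, so that margin is $s_j\le s_i$. Thus $i$ is kept, and $T=S$ throughout the loop. The payment is at most $D-\mu(i,S)$, and $\mu(i,S)=s_i$ if $i$ has a twin. Line 6 cannot decrease the utility. ∎

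Given the winners $T$ of an online mechanism, form a packing $T^\circ$ as follows. Go through $T$ in order of arrival, and keep each user that conflicts with no user kept earlier. Whether a user belongs to $T^\circ$ is decided when it arrives.

**Lemma 3.** *On a packing instance, an individually rational online mechanism has $u\le w(T)\le|T^\circ|$.*

**Proof.** We have $w(T^\circ)\le|T^\circ|$. Every other winner conflicts with a member of $T^\circ$, so adding it cannot raise the welfare. ∎

## IV. Online Scenario

### A. Design of the Instance

Fix integers $L\ge1$ and $1\le d_0\le\dots\le d_L=d$ with $d\ge4$, and let $\eta=1/d$. These are constants, and $N$ is sufficiently large in terms of them.

Let $G_1,\dots,G_L$ be graphs on $V=\{1,\dots,N\}$, and let $I_\ell$ be an independent set of $G_\ell$ of size $\lceil N^{1-\eta}\rceil$. We choose these later. Let $G_0$ have no edges, and let $I_0=V$.

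*Addresses.* Every slot has a *level* $\ell\in\{0,\dots,L\}$ and an *address* in $V^{d_\ell}$. An address of level $\ell$ is *live* if all its entries lie in $I_\ell$, and *dead* otherwise. The number of live addresses is
$$K_\ell=|I_\ell|^{d_\ell}\ge N^{d_\ell-1}.$$

*Colors.* Let $Q=\lceil N^{1-2\eta}\rceil$, and draw a uniformly random map $\kappa:V\to\{1,\dots,Q\}$. The *color* of an address is obtained by applying $\kappa$ to each entry. Level $\ell$ has $Q^{d_\ell}\ge N^{d_\ell-2}$ possible colors.

Call $\kappa$ *good* if it maps every $I_\ell$ onto $\{1,\dots,Q\}$. In that case every color has a live address. The probability that $\kappa$ is not good is at most $(L+1)Q\exp(-N^{1-\eta}/Q)\le1/2$.

*Slots.* There are three kinds.

- **Shares and readers.** For each level $\ell<L$, address $x$ and vertex $a\in V$, there is a share $(\ell,x,a)$ joined to a reader $(\ell,x,a)$, both at address $x$.
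- **Gate copies.** For $\ell<L$, let $C_\ell$ be a NOR circuit whose inputs are the readers of level $\ell$. For each $a\in V$, its output gate $a$ computes the parity of the readers $(\ell,x,a)$ over all $x$. At most $5N^{d_\ell+1}\le N^{d_\ell+2}$ gates are needed. Assign the gates to the colors, at most $N^4$ per color. Each gate has one slot, called a *copy*, at every address of its color.
- **Workers.** Level $L$ has one worker slot at every address.

*Joins.* Besides the share–reader pairs, the following pairs are joined.

- **(J1)** Each copy of a gate is joined to the readers that feed the gate, and to all copies of the gates that feed it.
- **(J2)** Each copy of output gate $a$ of $C_\ell$ is joined to every slot of level $\ell+1$ whose address contains $a$.
- **(J3)** Two slots of level $\ell$ are joined if, for some $k$, the $k$-th entries of their addresses are adjacent in $G_\ell$.

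*Scan order.* The levels are scanned in increasing order. Within a level, the shares and readers come first, followed by the gate copies in a topological order of $C_\ell$. Share $(\ell,x,a)$ encodes a bit $r(\ell,x,a)$ by taking one of two places reserved on either side of its reader, as in Section III-B.

*Secret sharing.* The *group* $(\ell,a)$ consists of the $K_\ell$ shares $(\ell,x,a)$ with $x$ live. All the bits are drawn uniformly, subject to one condition for each group:
$$\bigoplus_{x\text{ live}}r(\ell,x,a)=\mathbf 1[a\notin I_{\ell+1}].\tag{1}$$

*Users.* Every worker slot has two users, who are twins. Every other slot has one user.

An address holds at most $2N^4$ users, so level $\ell$ holds at most $2N^{d_\ell+4}$. Hence $N^d\le D\le n\le N^{d+5}$ and $m\le n^2$. The task sets depend only on the graphs and on $\kappa$. The sets $I_\ell$ affect the instance only through the bids of the shares.

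### B. Properties of the Instance

Call level $\ell\ge1$ *steered* if, for every $a$, some copy of output gate $a$ of $C_{\ell-1}$ is screened exactly when $a\notin I_\ell$. Level 0, which has no dead addresses, is steered by convention.

**Lemma 4.** *Suppose that $\kappa$ is good and level $\ell$ is steered.*

*(a) No user at a dead address of level $\ell$ is screened. No user at a live address of level $\ell$ is blocked through (J2) or (J3).*

*(b) For $\ell<L$, evaluate $C_\ell$ with an input set to 1 exactly when that reader is screened. Then a gate has value 1 exactly when one of its copies is screened.*

**Proof.** (a) A dead address contains some $a\notin I_\ell$, so its users are blocked through (J2). Now take a user at a live address. Its (J2) neighbors in level $\ell-1$ are not screened, and those in level $\ell+1$ are scanned later. Its (J3) neighbors have dead addresses, because $I_\ell$ is independent.

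(b) Use induction along the topological order. If an input of a gate has value 1, then a screened user blocks all copies of the gate through (J1). Otherwise no copy is blocked through (J1). Since $\kappa$ is good, some copy has a live address, and by (a) that copy is screened. ∎

**Lemma 5.** *If $\kappa$ is good, then $u_{\rm off}\ge N^{d-1}/2$.*

**Proof.** Suppose that level $\ell<L$ is steered. By Lemma 4(a), reader $(\ell,x,a)$ is screened exactly when $x$ is live and $r(\ell,x,a)=1$. By Lemma 4(b) and (1), level $\ell+1$ is steered. By induction level $L$ is steered, so one worker is screened at each of its $K_L$ live addresses. These workers have twins, and Lemma 2 applies. ∎

Next we choose the graphs. We use Zuckerman's theorem [5]: for every fixed $\eta>0$, it is NP-hard to approximate the maximum clique of an $N$-vertex graph within a factor $N^{1-\eta}$. By complementation, the same holds for the maximum independent set. Say that an algorithm *solves* a graph if it outputs an independent set of more than $N^\eta$ vertices.

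**Lemma 6.** *Assume $\mathrm{NP}\not\subseteq\mathrm{P/poly}$. Let $c$ be a positive constant, and let $A_1,\dots,A_L$ be randomized polynomial-time algorithms. For infinitely many $N$, there are graphs $G_\ell$ with independent sets $I_\ell$ of size $\lceil N^{1-\eta}\rceil$ such that, for every $1\le\ell\le L$,*
$$\Pr\big[A_\ell(G_1,\dots,G_L,I_1,\dots,I_{\ell-1})\text{ solves }G_\ell\big]\le N^{-c}.$$

**Proof.** Suppose that the conclusion fails for all large $N$. Let $Y$ be the set of graphs on $V$ that have an independent set of size $\lceil N^{1-\eta}\rceil$. Fix one such set $I(G)$ for each $G\in Y$.

Take any nonempty $Z\subseteq Y$. Draw $G_1,\dots,G_L$ independently and uniformly from $Z$, and put $I_\ell=I(G_\ell)$. For every outcome, the $L$ success probabilities sum to more than $N^{-c}$. So for some fixed $\ell$, the overall success probability exceeds $\delta=N^{-c}/L$.

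The coins of $A_\ell$ and its inputs other than $G_\ell$ are jointly independent of $G_\ell$. Fixing them suitably gives a polynomial-size circuit that solves at least a $\delta$ fraction of $Z$.

Start with $Z=Y$, delete the graphs solved, and repeat. Since $|Y|<2^{N^2}$, nothing remains after $\lceil N^2/\delta\rceil$ rounds. On an arbitrary graph, run all these circuits and return the largest independent set found, or a single vertex if that is larger. For graphs in $Y$, the result has more than $N^\eta$ vertices. For other graphs, the optimum is below $N^{1-\eta}$. We have obtained an $N^{1-\eta}$-approximation by polynomial-size circuits, so $\mathrm{NP}\subseteq\mathrm{P/poly}$. ∎

A group *opens* when its last member arrives. A user of level $\ell\ge1$ is *early* if it arrives strictly before any group of level at least $\ell-1$ opens. Otherwise it is *late*.

**Lemma 7.** *Assume $\mathrm{NP}\not\subseteq\mathrm{P/poly}$, and fix a polynomial-time online mechanism, which may be told all task sets in advance. For infinitely many $N$, the graphs and independent sets can be chosen so that the following holds for every $\ell\ge1$. The expected number of early users of level $\ell$ in $T^\circ$ is at most $2N^5+1$. The expectation is over $\kappa$, the bits, the order and the mechanism's coins.*

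**Proof.** Define $A_\ell$ as follows.

1. Draw $\kappa$ and build the slots.
2. Draw the bits of levels $j\le\ell-2$ according to (1). This needs only $I_1,\dots,I_{\ell-1}$.
3. Draw all bits of levels $j\ge\ell-1$ independently and uniformly.
4. Run the mechanism in a random order. Let $P$ be the set of level-$\ell$ users in $T^\circ$.
5. For $k\le d_\ell$, let $X_k$ be the set of $k$-th entries of the addresses of users in $P$. Output the largest $X_k$.

Since $P$ is a packing, (J3) makes each $X_k$ independent in $G_\ell$. If every $X_k$ has at most $N^\eta$ vertices, then $P$ occupies at most $N^{\eta d_\ell}\le N$ addresses. A packing has at most one user per slot, so in that case $|P|\le2N^5$.

Choose the graphs by Lemma 6 with $c=d+5$. Then $|P|>2N^5$ with probability at most $N^{-d-5}$. Since always $|P|\le D\le N^{d+5}$, we get $\mathbb E|P|\le2N^5+1$.

We now couple this simulated run with a real one, using the same $\kappa$, order and coins. In every group of level at least $\ell-1$, overwrite the bit of the last member to arrive so that (1) holds. The groups are disjoint. Hence, for each fixed order, the new bits are uniform subject to (1), and the new run has exactly the real distribution.

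The two runs agree until one of these groups opens. So every early level-$\ell$ user in the real $T^\circ$ belongs to $P$. ∎

**Theorem 1.** *Assume $\mathrm{NP}\not\subseteq\mathrm{P/poly}$ and let $0<\epsilon<1$. For every randomized, polynomial-time, individually rational online mechanism, there are packing instances with $n$ arbitrarily large and $m\le n^2$ on which, in random order,*
$$\mathbb E[u]<n^{-1+\epsilon}\,u_{\rm off}\le m^{-(1-\epsilon)/2}\,u_{\rm off}.$$
*This holds even if the mechanism is told all task sets in advance.*

**Proof.** Take $d_\ell=\ell+1$, with $d=L+1\ge14/\epsilon$. Choose $N$ and the graphs by Lemma 7.

A given user arrives at or after the opening of a given group of size $K$ with probability at most $1/K$. There are at most $LN$ groups of level at least $\ell-1$, and each has size at least $N^{d_\ell-2}$. So the expected number of late users of level $\ell$ is at most
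$$2N^{d_\ell+4}\cdot LN\cdot N^{2-d_\ell}=2LN^7.$$
Level 0 has at most $2N^5$ users. Adding the early users,
$$\mathbb E|T^\circ|\le2N^5+L\,(2N^5+1+2LN^7)\le3L^2N^7.$$

The map $\kappa$ is good with probability at least $1/2$. We can therefore fix a good $\kappa$, and bits satisfying (1), for which $\mathbb E|T^\circ|\le6L^2N^7$. On this instance, Lemmas 3 and 5 give
$$\frac{\mathbb E[u]}{u_{\rm off}}\le12L^2N^{8-d}<N^{9-d}\le n^{-(d-9)/(d+5)}\le n^{-1+\epsilon}.\qquad∎$$

### C. ONLINE-MARKUP Algorithm

The following mechanism shows that the exponents in Theorem 1 are optimal. It observes half of the users and then tosses a coin. On heads it seeks one user with a large surplus. On tails it seeks a small profit on each of many tasks. Let $q=\lceil\sqrt m\rceil$.

| | **ONLINE-MARKUP** |
|---|---|
| 1 | Reject the first $k=\lfloor n/2\rfloor$ users |
| 2 | Let $s$ be the maximum of 0 and their surpluses, and set $\rho\leftarrow s/q$ |
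| 3 | Toss a fair coin |
| 4 | **for** each later user $i$: |
| 5 | &emsp;on heads, set $\pi_i\leftarrow v_i-s$ |
| 6 | &emsp;on tails, set $\pi_i\leftarrow\sum\max\{\chi_t-\rho,0\}$, summed over the uncovered tasks $t\in\tau_i$ |
| 7 | &emsp;**if** $b_i\le\pi_i$, hire $i$ and pay $\pi_i$; on heads, stop after this hire |

### D. Properties of the Mechanism

**Lemma 8.** *ONLINE-MARKUP is computationally efficient, individually rational, profitable and truthful, for every order and every outcome of the coin.*

**Proof.** It uses $O(nm)$ arithmetic operations. Each user is either rejected whatever it bids, or offered a price that does not depend on its bid. This gives truthfulness and individual rationality. No price exceeds the user's marginal value on arrival, which gives profitability. ∎

**Theorem 2.** *On every instance with additive task values, ONLINE-MARKUP in random order satisfies*
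$$\mathbb E[u]\ \ge\ \frac{W}{16\min\{n,\lceil\sqrt m\rceil\}}\ \ge\ \frac{u_{\rm off}}{48\min\{n,\lceil\sqrt m\rceil\}}.$$

**Proof.** Let $E$ be the event that user 2 is among the first $k$ users and user 1 is not. Its probability is $k(n-k)/(n(n-1))\ge1/4$. Condition on $E$. Then $s=s_2$, and each of the other $n-2$ users comes after the first $k$ with probability at least $1/2$.

On heads, somebody is hired, at the latest user 1. So $u=s_2$.

On tails, every covered task $t$ earns the platform $\min\{\chi_t,\rho\}$. Let $O\subseteq U-1$ have $w(O)=W$. Partition the tasks covered by $O$ into sets $B_i\subseteq\tau_i$ for $i\in O$, and put
$$a_i=\sum_{t\in B_i}\max\{\chi_t-\rho,0\}-b_i.$$
Then $a_i\le s_2$, and $\sum_{i\in O}a_i\ge W-m\rho\ge W-qs_2$. So at least $W/s_2-q-1\ge W/s_2-2q$ users of $O-2$ have $a_i>0$.

Take such a user that comes after the first $k$. Its set $B_i$ contains a task of value above $\rho$. Either one of these tasks is already covered when the user arrives, or its price exceeds its bid and it is hired. In both cases, $B_i$ earns the platform at least $\rho$. The sets $B_i$ are disjoint, so the expected utility on tails is at least
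$$\frac\rho2\Big(\frac W{s_2}-2q\Big)=\frac W{2q}-s_2.$$

The utility is never negative. Therefore
$$\mathbb E[u]\ge\frac18\max\Big\{s_2,\frac W{2q}\Big\}\ge\frac W{16\min\{n,q\}},$$
where we used $W\le ns_2$. Lemma 1 gives the second inequality of the theorem. ∎

### E. Discussion

Theorem 2 competes even with $W$, the exact optimal welfare without the top user. Under our complexity assumption, replacing this intractable benchmark by SMART therefore does not improve the exponent. Theorem 1 applies in particular to ONLINE-SMART, whatever fraction of the users it observes.

The running time is essential in Theorem 1. Given the task sets and unlimited time, a mechanism can compute a largest packing and offer $D-1/2$ to each of its members. All of them accept. By the argument of Lemma 3, this earns at least half of the optimal welfare.

The proof also applies to forward auctions. Regard user $i$ as a buyer with value $s_i$ for the bundle $\tau_i$. All bundles have the same size, so the greedy auction of Lehmann, O'Callaghan and Shoham [6] selects the screened set. Hence no polynomial-time random-order algorithm always obtains an $n^{-1+\epsilon}$ fraction of that auction's welfare in expectation, unless $\mathrm{NP}\subseteq\mathrm{P/poly}$.

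## V. Independent and Identically Distributed Users

The simulations in [1] draw the users independently from a common distribution. We show that independence alone does not remove the polynomial loss when the distribution is unknown. Some shares now never arrive, so we replace parity by Shamir's threshold scheme [13]. The decoder must have nearly linear size. We obtain one by the method of Didier [18].

**Lemma 9.** *Let $\mathbb F$ be a field with $2^z$ elements. There is an efficiently constructible Boolean circuit with $2^zz^{O(1)}$ gates that does the following. Given the indicator of a nonempty set $P\subseteq\mathbb F\setminus\{0\}$, and the values on $P$ of a polynomial $f$ of degree less than $|P|$, it outputs $f(0)$.*

**Proof.** Let $\Pi(x)=\prod_{y\in P,\,y\ne x}(x+y)$. Lagrange interpolation in characteristic 2 gives
$$f(0)=\Pi(0)\sum_{x\in P}\frac{f(x)}{x\,\Pi(x)}.$$
Let $g$ generate the multiplicative group. Put $\lambda(y)=\log_gy$ for $y\ne0$, and $\lambda(0)=0$. Then $\Pi(x)$ is $g$ raised to the power $\sum_y\mathbf 1_P(y)\lambda(x+y)$.

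These exponents form an integer convolution over $(\mathbb Z/2)^z$. The fast Walsh–Hadamard transform computes all of them with $O(z2^z)$ operations on $O(z)$-bit integers. What remains is $O(2^z)$ field operations and exponentiations, each needing $z^{O(1)}$ gates. ∎

**Theorem 3.** *Assume $\mathrm{NP}\not\subseteq\mathrm{P/poly}$ and let $\epsilon>0$. For every randomized, polynomial-time, individually rational online mechanism, and infinitely many $n$, there is a distribution over profiles on $m\le n^2$ tasks with the following property. If the $n$ users are drawn independently from it, and the mechanism is not told the distribution, then*
$$\mathbb E[u]<n^{-1/2+\epsilon}\,\mathbb E[u_{\rm off}].$$

**Proof.** Let $L\ge4$, $H=2^L$ and $d_\ell=2H-H/2^\ell$. Then $d_0=H$, $d=2H-1$, and $d_\ell-d_{\ell-1}/2=H$. We use the slots of Section IV-A with the following changes.

*Readers and circuits.* For level $\ell<L$, take the field $\mathbb F$ with $N^{d_\ell}<2^z\le2N^{d_\ell}$ elements. Identify the addresses with distinct nonzero elements of $\mathbb F$. A share now carries an element of $\mathbb F$. For each of its $z$ bits it has two readers, one for each value of the bit.

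The share is scanned before its readers. Each reader has a task reserved for its share, and the share includes that task exactly when the reader's value disagrees with the bit. Thus only the share's own profile depends on the element it carries.

In a steered level, Lemma 4(a) leaves three possibilities for a pair of readers.

- At a dead address, neither is screened.
- At a live address whose share is absent, both are screened.
- At a live address whose share is present, only the correct one is screened.

For each $a$, the circuit $C_\ell$ can therefore read off which live shares are present and what they carry. It applies Lemma 9 to them, and its output gate $a$ reports whether the result is 1. This takes at most $N^{d_\ell+2}$ NOR gates, and each address still holds at most $2N^4$ slots.

*The distribution.* Give each share slot weight 1 and every other slot weight $N$. Let $n$ be the total weight, so $D\le n\le N^{d+6}$. Each user draws a slot with probability equal to its weight divided by $n$.

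Consider a group of size $K$. Let $X_t$ be the number of its distinct slots drawn by the first $t$ users, and put
$$\nu_t=\mathbb EX_t=K\big(1-(1-1/n)^t\big),\qquad k=\lfloor\nu_n-N\sqrt K\rfloor.$$
Since $K\ge N^{H-1}$ and $\nu_n\ge K/2$, we have $1\le k\le K$.

For group $(\ell,a)$, choose a uniformly random polynomial $f$ of degree less than $k$ with $f(0)=\mathbf 1[a\notin I_{\ell+1}]$. The share at a live address $x$ carries $f(x)$. Shares at dead addresses carry independent uniform elements. These choices are made once and are part of the distribution. The group now *opens* when $X_t$ reaches $k$, and early and late users are defined as before.

*Opening times.* The indicators of occupied slots are negatively associated, so Hoeffding's inequality applies to their sum [19]. For each $t$, it gives
$$\Pr\big[|X_t-\nu_t|\ge N\sqrt K\big]\le2e^{-2N^2}.$$
Also $\nu_{t+1}-\nu_t\ge K/(3n)$ for $t<n$. At $t=n-\lceil12nN/\sqrt K\rceil$ we therefore have $\nu_t\le\nu_n-4N\sqrt K$.

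Apply the inequality at this $t$ and at $n$, and apply a Chernoff bound to the slots of weight $N$. Except with probability $e^{-\Omega(N)}$, both of the following hold.

1. Every group opens, and does so within the last $\lceil12nN/\sqrt K\rceil$ arrivals, where $K$ is its size.
2. Every slot other than a share is drawn at least twice.

*Offline utility.* Suppose that $\kappa$ is good and that these two events occur. Users of one slot are twins, so screening treats them as a single user, and Lemma 4 applies. Every group supplies at least $k$ values, so its secret is decoded correctly. As in Lemma 5, all levels are steered and $u_{\rm off}\ge N^{d-1}/2$. By Lemma 2, $u_{\rm off}$ is never negative. Hence $\mathbb E[u_{\rm off}]\ge N^{2H-2}/3$ for every good $\kappa$ and every choice of the shares.

*Early users.* The proof of Lemma 7 applies with two changes. First, $A_\ell$ draws a sequence of $n$ slots instead of an order. It uses the polynomials for levels up to $\ell-2$, and independent uniform field elements for the later levels.

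Second, the coupling is as follows. List the members of each group of level at least $\ell-1$ by first arrival, with absent members last. Keep the values of the first $k-1$. Overwrite the rest using the unique polynomial of degree less than $k$ that has these values and the required $f(0)$. For every sequence of slots, this polynomial has the correct distribution. The two runs again agree until one of these groups opens.

So, for infinitely many $N$ and suitable graphs, each level $\ell\ge1$ contributes at most $2N^5+1$ early users to $T^\circ$ in expectation.

*Late users.* Groups of level at least $\ell-1$ have size at least $N^{d_{\ell-1}-1}$. On event 1, all late users of level $\ell$ therefore lie among the last $13nN^{2-d_{\ell-1}/2}$ arrivals. Each arrival has level $\ell$ with probability at most $2N^{d_\ell+5}/n$. The expected number of late users of level $\ell$ is thus at most $26N^{H+7}+ne^{-\Omega(N)}$.

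Level 0 has at most $2N^{H+4}$ slots, so altogether $\mathbb E|T^\circ|=O(N^{H+7})$. As in Theorem 1, we can fix a good $\kappa$ and the shares while losing at most a factor of 2. For the resulting distribution, Lemma 3 gives
$$\frac{\mathbb E[u]}{\mathbb E[u_{\rm off}]}<N^{10-H}\le n^{-(H-10)/(2H+5)}.$$
For large $L$, this is at most $n^{-1/2+\epsilon}$. ∎

## VI. Conclusion

For additive task values and random order, and assuming $\mathrm{NP}\not\subseteq\mathrm{P/poly}$, we determined the exponents of the best competitive ratio that an efficient online mechanism can have against SMART or M-Sensing. A posted-price mechanism with all four properties loses a factor $O(\min\{n,\sqrt m\})$. Giving up truthfulness or announcing the task sets does not improve either exponent.

The hard instances have thin profit margins, so they are consistent with the guarantees of [3], [4]. They also do not contradict the simulations of [1], which concern particular distributions. Two questions remain open: whether the exponent $1/2$ in Theorem 3 is optimal, and whether Theorem 1 follows from the weaker assumption $\mathrm{NP}\ne\mathrm{RP}$.
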